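# Gradient Descent Converges Linearly for Logistic Regression without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Take any classification instance with $m$ examples in the unit ball of $\mathbb R^n$, and perturb its features by Gaussian noise of size $\sigma$. We prove that, with probability $0.99$, gradient descent with learning rate inversely proportional to the logistic loss $f$ reaches $f(x)\le \inf f+\varepsilon$ in $\mathrm{poly}(n,1/\sigma,\log m)\cdot\log(1/\varepsilon)$ iterations. The bound assumes no separability, loses no multiplicative factor in the loss, and does not depend on the norm of the solution. The reason is that the curvature at the optimum, which can be exponentially small in the worst case, becomes proportional to the optimal loss. For sparse logistic regression, the same analysis gives sparsity nearly linear in that of the comparator, whatever its weights, down to a loss proportional to the number of selected features. We also give a learning rate rule that converges linearly on every unperturbed instance, at a data-dependent rate.

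## 1 Introduction

Many data sets on which logistic regression is fitted are not linearly separable. For such data, the standard theory of gradient descent offers two guarantees. Smoothness gives an error of order $1/T$. Local strong convexity gives a linear rate governed by the Hessian at the minimizer $x^*$ (Freund et al., 2018), and the general lower bound on that Hessian is exponentially small in $\|x^*\|$.

The separable case is far better understood. A learning rate that grows as the loss falls gives exponential convergence (Nacson et al., 2019; Ji & Telgarsky, 2021). With large steps, $1/\gamma^2$ iterations suffice for any accuracy, where $\gamma$ is the margin (Zhang et al., 2025). Kale et al. (2026) and Gong & Li (2026) obtain fast rates with non-adaptive steps. All of these results need a positive margin.

Axiotis & Sviridenko (2023) showed how much of this survives on general data. They observed that the loss is *multiplicatively smooth*: its curvature is at most proportional to its value. For any comparator $y$, they deduced a loss of $(1+\delta)f(y)+\varepsilon$ after $\mathrm{poly}(n,\|y\|)\,(1/\delta+\log(m/\varepsilon))$ iterations. The convergence is thus linear until the loss is within a constant factor of $f(y)$, and sublinear afterwards. In the worst case this slowdown is real. It occurs when only some of the examples can be separated (Telgarsky, 2012; see also Section 6).

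Randomness in the data can help. For Gaussian features with labels drawn from a logistic model, much is known about the minimizer (Candès & Sur, 2020; Chardon et al., 2024) and about gradient descent (Chen & Mazumdar, 2026). Smoothed analysis (Spielman & Teng, 2004) instead lets an adversary choose features and labels, and then adds a little noise. In that model, the distance to the boundary between separable and non-separable instances is inverse polynomial in $m$, $n$ and $1/\sigma$ (Blum & Dunagan, 2002; Dunagan et al., 2011). Anagnostides & Sandholm (2024) give a smoothed analysis of first-order methods for zero-sum games. For logistic regression, such a distance bound makes $\|x^*\|$ polynomial, which still leaves an exponentially small bound on the curvature.

**Our work.** Our main result, Theorem 5.2, shows that the loss-normalized learning rate gives linear convergence at a polynomial rate on every smoothed instance. With probability $1-\theta$, *each* iteration multiplies $f(x)-\inf f$ by at most $1-1/\kappa$, where

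$$\kappa=\widetilde O\!\left(\frac{n^4}{\sigma^2\theta^2}\right).$$

If the optimal total loss exceeds $n$ by a logarithmic factor, as it does for large noisy samples, then $\kappa=\widetilde O(1/\sigma^2)$. The number of examples enters only through logarithms. The algorithm does not know $\sigma$, or whether the data are separable.

The proof supplies a lower bound to match multiplicative smoothness. We call it *multiplicative growth*: around its minimizer, the loss grows quadratically with a coefficient proportional to the optimal loss. The optimal loss then cancels from the rate.

| Result | Data | Loss reached | Iterations |
|---|---|---|---|
| Fixed learning rate | any | $f(y)+\varepsilon$ | $\lVert y\rVert^2m/\varepsilon$ |
| Axiotis & Sviridenko (2023) | any | $(1+\delta)f(y)+\varepsilon$ | $\lVert y\rVert^2(\delta^{-1}+\log(1/\varepsilon))$ |
| Zhang et al. (2025) | separable | $\varepsilon$ | $\gamma^{-2}$ |
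| Theorem 5.2 | any, perturbed | $\inf f+\varepsilon$ | $n^4\sigma^{-2}\log(1/\varepsilon)$ |
| Theorem 5.2 | perturbed, $\inf f\gg n$ | $\inf f+\varepsilon$ | $\sigma^{-2}\log(1/\varepsilon)$ |
| Theorem 5.3 | any | $\inf f+\varepsilon$ | $C_A\log(1/\varepsilon)$ |

*Table 1: Gradient descent on examples of norm $O(1)$, with constant failure probability and other logarithmic factors omitted. The constant $C_A$ depends on the data.*

Without the perturbation, this learning rate can converge sublinearly. Theorem 5.3 shows that occasional long steps restore linear convergence on every instance, but we prove no polynomial bound on that rate.

### 1.1 Sparse logistic regression

Suppose that we want to compete with an $s$-sparse comparator $y$ while using few features. Greedy selection needs $O(s\log(1/\varepsilon))$ features times a restricted condition number (Shalev-Shwartz et al., 2010). For the logistic loss, that number is again exponential in the weights. Axiotis & Sviridenko (2023) avoid it and obtain sparsity $O(\|y\|_1^2(1/\delta+\log(m/\varepsilon)))$. This is quadratic in $s$ for weights of constant size, and it grows with the weights.

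**Our work.** On smoothed data, the same fully corrective algorithm needs only $T=\widetilde O(s\sigma^{-2}\log(1/\varepsilon))$ features (Theorem 4.1). Its loss is at most the larger of $f(y)+\varepsilon$ and $\widetilde O(T)$, for every $s$-sparse $y$. The second term is an average loss of $\widetilde O(T/m)$.

## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with numerical subscripts are fixed.

**The loss.** We absorb the labels into the rows $a_1,\dots,a_m$ of $A\in\mathbb R^{m\times n}$, and put $M=\max_i\|a_i\|$. Let

$$\ell(z)=\log(1+e^{-z}),\qquad f(x)=\sum_{i=1}^m\ell(a_i^\top x),\qquad f^*=\inf f .$$

Write $p=-\ell'=1-e^{-\ell}$ and $w=\ell''=p(1-p)$. The vectors $p(x),w(x)\in\mathbb R^m$ have entries $p(a_i^\top x)$ and $w(a_i^\top x)$, so $\nabla f(x)=-A^\top p(x)$. We have

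$$w\le p\le \ell,\qquad w\le 1/4,\qquad |w'|\le w. \tag{1}$$

Let $D(z,h)=\ell(z+h)-\ell(z)+p(z)h$. Integrating $e^{-|h|}\le w(z+h)/w(z)\le e^{|h|}$ twice, as in Bach (2010), gives

$$\tfrac13\,w(z)\min\{|h|,h^2\}\le D(z,h)\le \tfrac12\,w(z)\,h^2e^{|h|}. \tag{2}$$

Since $\ell$ is convex and $\frac14$-smooth, we also have

$$D(z,h)\ge 2\,(p(z+h)-p(z))^2. \tag{3}$$

**Perturbed instances.** A *$\sigma$-perturbed instance* is $A=\bar A+\sigma G$, where $\bar A\in[-1,1]^{m\times n}$ is arbitrary, $0<\sigma\le1$, and $G$ has independent standard Gaussian entries. The labels are thus fixed before the noise is drawn, and $f$ is the loss of $A$. For a failure probability $\theta\in(0,\frac12]$, set

$$L=\log\frac{10mn}{\sigma\theta}.$$

The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$. By Markov's inequality, $M\le e^{2L}$ except with probability $e^{-3L}$.

Almost surely any $n$ or fewer rows are linearly independent, so the origin is not on the boundary of their convex hull. This leaves two cases. Either the data are *separable*, meaning that the margin $\max_{\|u\|=1}\min_i a_i^\top u$ is positive and $f^*=0$, or $f$ has a unique minimizer $x^*$. The same holds for every subset of the columns.

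**Anti-concentration.** We use Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017). Let $Y_1,\dots,Y_J$ be jointly Gaussian, with arbitrary means and with standard deviations at least $v>0$. Then $\min_jY_j$ lies in any given interval of length $h$ with probability at most $(h/v)(\sqrt{2\log J}+2)$.

## 3 Logistic Regression Analysis via Multiplicative Growth

We study the iteration

$$x^0=0,\qquad x^{t+1}=x^t-\eta_t\nabla f(x^t),\qquad \eta_t=\frac1{2M^2f(x^t)}. \tag{4}$$

We first recall two estimates of Axiotis & Sviridenko (2023). By (1), $\|\nabla f\|\le Mf$, so a step changes each $a_i^\top x$ by at most $\frac12$. Then (1) and (2) give

$$f(x^t)-f(x^{t+1})\ge\frac{\eta_t}2\|\nabla f(x^t)\|^2=\frac{\|\nabla f(x^t)\|^2}{4M^2f(x^t)}. \tag{5}$$

Expanding the square and using convexity and (5), we get for every $y$

$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\eta_t\,(f(x^{t+1})-f(y)). \tag{6}$$

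**Multiplicative growth.** The following property turns (5) into a linear rate.

**Definition 3.1** (Multiplicative growth). The loss has *$(R,\mu)$-multiplicative growth* if it has a minimizer $x^*$ with $\|x^*\|\le R$, and

$$f(x)\ge f^*\,(1+\mu\|x-x^*\|^2)\quad\text{whenever }\|x-x^*\|\le R.$$

**Lemma 3.2** (Contraction). *The iterates (4) satisfy $f(x^{t+1})-f^*\le(1-1/\kappa)(f(x^t)-f^*)$ for all $t$, with*

1. *$\kappa=4M^2(R^2+1/\mu)$ if $f$ has $(R,\mu)$-multiplicative growth;*
2. *$\kappa=16M^2\log^2(4m)/\gamma^2$ if the data are separable with margin $\gamma$.*

*Proof.* In the first case, let $r=\|x^t-x^*\|$ and $\Delta=f(x^t)-f^*$. By (6), $r\le R$, so

$$f(x^t)\,r^2=\Delta r^2+f^*r^2\le \Delta\,(R^2+1/\mu).$$

Convexity gives $\|\nabla f(x^t)\|\ge\Delta/r$, and the claim follows from (5).

In the second case, let $u$ be a unit vector attaining the margin, and put $y=u\log(4m)/\gamma$. Then $f(y)\le\frac14$. If $f(x^t)\ge\frac12$, then (6) gives $\|x^t-y\|\le\|y\|$, so $\|\nabla f(x^t)\|\ge f(x^t)/(2\|y\|)$. Otherwise $p\ge\ell/2$ on every example, so $\|\nabla f(x^t)\|\ge\gamma\|p(x^t)\|_1\ge\gamma f(x^t)/2$. Apply (5). ∎

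**Active examples.** Call $x$ *balanced* if $\langle\nabla f(x),x\rangle=0$. A minimizer of $f$ over any subspace is balanced. At such points, the inequality $\sum_iw_i\le f$ can be reversed up to logarithms.

**Lemma 3.3** (Active examples). *If $x$ is balanced, then $f(x)\ge\log2$. Moreover, there is a set $I=\{i:a_i^\top x\le k\}$ of size $N\ge f(x)/7$, at least $3N/4$ of whose members satisfy*

$$w_i(x)\ge \frac{c\,f(x)}{NL^3}.$$

*In particular, $\|p(x)\|_1\ge cf(x)/L^3$ and $\|p(x)\|\ge cf(x)/(L^3\sqrt N)$.*

*Proof.* Put $z_i=a_i^\top x$. Since $\sum_ip(z_i)z_i=0$, some $z_i$ is nonpositive, so $f(x)\ge\log 2$. The same identity gives

$$f(x)=\sum_i\big(\ell(z_i)+p(z_i)z_i\big).$$

Each summand is the binary entropy of $p(z_i)$. It is at most $\log2$, and at most $(1+z_i)e^{-z_i}$ when $z_i\ge0$. Hence $f(x)\le\sum_{k\ge1}ke^{1-k}N_k$, where $N_k=|\{i:z_i\le k\}|$. As $e\sum_kk^{-2}<5$, some integer $k\ge1$ satisfies

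$$N_k\ge\frac{f(x)\,e^k}{5k^3}\ge\frac{f(x)}7 .$$

Take the smallest such $k$, and let $N=N_k$. From $N\le m$ we get $k=O(L)$.

At most $f(x)/28\le N/4$ examples have $z_i<-28$. The other members of $I$ have $w(z_i)\ge ce^{-k}\ge cf(x)/(Nk^3)$. The last two claims follow from $p\ge w$. ∎

We call the members of $I$ the *active examples* at $x$. If there are many of them, the noise keeps them from lying close to a common hyperplane through the origin. The next lemma is proved in Appendix A.

**Lemma 3.4** (Spreading). *There are constants $c_1,C_1$ such that, with $\lambda=c_1\sigma/\sqrt L$, a $\sigma$-perturbed instance has the following property except with probability $2e^{-3L}$. Let $1\le d\le n$, let $x,v$ be $d$-sparse with $\|v\|=1$, and let $b\in\mathbb R$. If $I=\{i:a_i^\top x\le b\}$ has at least $C_1dL$ members, then at most half of them satisfy $|a_i^\top v|\le\lambda$.*

**Lemma 3.5** (Growth from many active examples). *Assume the property in Lemma 3.4. There is $\alpha=c/L^3\le1$ for which the following holds. Let $x$ be balanced and $d$-sparse, with $N\ge C_1dL$ active examples. If $y-x$ is $d$-sparse and has norm $r$, then*

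$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\alpha f(x)\min\{\lambda r,\lambda^2r^2\}. \tag{7}$$

*If $x^*$ has at least $C_1nL$ active examples, then $f$ has $\big((\alpha\lambda)^{-1},(\alpha\lambda)^2\big)$-multiplicative growth.*

*Proof.* At least $N/4$ examples satisfy both $w_i(x)\ge cf(x)/(NL^3)$ and $|a_i^\top(y-x)|\ge\lambda r$. Summing (2) gives (7).

For the second claim, apply (7) with $d=n$, $x=x^*$ and $y=2x^*$. Since $\ell(2z)\le2\ell(z)$, we have $f(2x^*)\le2f^*$, which forces $\lambda\|x^*\|\le1/\alpha$. Finally, $\min\{\lambda r,\lambda^2r^2\}\ge\alpha\lambda^2r^2$ whenever $\lambda r\le1/\alpha$. ∎

## 4 Sparse logistic regression

Fully corrective steps keep every iterate balanced, so Lemma 3.5 can be used along the whole run. We analyze the algorithm studied by Shalev-Shwartz et al. (2010) and Axiotis & Sviridenko (2023).

> **Algorithm 1** (Fully corrective greedy selection). Start with $x=0$ and $S=\emptyset$, and repeat $T$ times:
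> 1. Add to $S$ an index $j$ maximizing $|\nabla_jf(x)|$.
> 2. If the columns in $S$ separate the data, return a vector supported on $S$ with loss at most $\varepsilon$.
> 3. Otherwise, let $x$ minimize $f$ among vectors supported on $S$.

**Theorem 4.1** (Sparse logistic regression). *For a $\sigma$-perturbed instance, the following holds with probability at least $1-\theta$. For all $s\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 with*

$$T=\big\lceil C\,s\,\sigma^{-2}L^8\log(2m/\varepsilon)\big\rceil$$

*returns a $T$-sparse vector $x$ such that*

$$f(x)\le\max\{f(y)+\varepsilon,\;CTL\}\qquad\text{for every $s$-sparse }y.$$

The proof is in Appendix B. The number of features enters only through $L$, so it may far exceed $m$. The columns of $\bar A$ may be arbitrarily correlated.

## 5 Dense logistic regression

Lemma 3.5 does not cover instances with few active examples. These are close to separable, and concentration of measure says little about them. The next theorem covers all cases.

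**Theorem 5.1** (Smoothed conditioning). *Let $A$ be a $\sigma$-perturbed instance, where the rows of $\bar A$ have norm at most $1$ and $\sigma\le n^{-1/2}$. With probability at least $1-\theta$, we have $M=O(\sqrt L)$ and the following statements hold.*

1. *If the data are separable, the margin is $\widetilde\Omega(\sigma\theta/n^{3/2})$.*
2. *Otherwise, $f$ has $(R,\mu)$-multiplicative growth with $R=\widetilde O(n^{3/2}/(\sigma\theta))$ and $1/\mu=\widetilde O(n^4/(\sigma\theta)^2)$.*
3. *If $f^*\ge CnL$, one can take $R^2=1/\mu=\widetilde O(1/\sigma^2)$.*

The proof, in Appendix C, compares two noise levels. Suppose that a point far from $x^*$ has almost the same loss. Fresh noise affects the two losses differently, so choosing the better point lowers the expected optimum. But adding fresh noise amounts to increasing $\sigma$ slightly, which barely changes the logarithm of the optimal loss over a fixed ball. Near ties must therefore be rare. This is a continuous relative of the isolation arguments used in the smoothed analysis of discrete problems (Beier & Vöcking, 2006).

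Theorem 5.1 and Lemma 3.2 together give our main result.

**Theorem 5.2** (Dense logistic regression). *Under the assumptions of Theorem 5.1, with probability at least $1-\theta$, the iterates (4) satisfy*

$$f(x^{t+1})-f^*\le\Big(1-\frac1\kappa\Big)\big(f(x^t)-f^*\big)\quad\text{for all }t\ge0,\qquad \kappa=\widetilde O\Big(\frac{n^4}{\sigma^2\theta^2}\Big).$$

*On the same event, $\kappa=\widetilde O(1/\sigma^2)$ if $f^*\ge CnL$. In particular, $f(x^T)\le f^*+\varepsilon$ for all $T\ge\kappa\log(m/\varepsilon)$.*

Each iteration takes $O(mn)$ time, so the total time is nearly linear in $m$. When $x^*$ exists, the parameters also converge linearly, because $\|x^t-x^*\|^2\le(f(x^t)-f^*)/(\mu f^*)$.

**Unperturbed data.** Without noise, $f^*$ can be positive and not attained. The learning rate in (4) then stays bounded while the loss flattens in some directions. Ji & Telgarsky (2018) prove an error of $O(\log^2T/T)$ in this setting with bounded learning rates.

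To do better, we mix short and long steps. Davis et al. (2024) used this idea to reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations under fourth-order growth. Here, the perceptron argument of Novikoff (1962) bounds the total length of the long steps and yields a single logarithm.

> **Algorithm 2** (Gradient descent with long steps). Start with $x^0=0$ and $j=3$. At time $t$, let $g^t=\nabla f(x^t)$, and stop if $g^t=0$. Put $\Gamma_t=\min_{s\le t}\|g^s\|$.
> 1. If $\|g^t\|\le1/j$ and $\langle g^t,\nabla^2f(x^t)g^t\rangle\le\|g^t\|^2/j$, take a *long step*: set $\eta_t=\log(1/\Gamma_t)/\|g^t\|$ and increase $j$ by one.
> 2. Otherwise, take a *short step*: set $\eta_t=1/\beta$, where $\beta=\|A\|_{\mathrm{op}}^2$.
> 3. Set $x^{t+1}=x^t-\eta_tg^t$.

**Theorem 5.3** (Every instance). *For every matrix $A$ there is a constant $C_A$ such that Algorithm 2 either stops at a minimizer or satisfies*

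$$\min_{s\le t}f(x^s)-f^*\le C_Ae^{-t/C_A}\qquad\text{for all }t.$$

The curvature test costs one extra multiplication by $A$. The proof is in Appendix C.5.

## 6 Examples

**Iteration (4) needs the perturbation.** Take the rows $e_1,-e_1,e_2$ in $\mathbb R^2$. Then $f^*=2\log2$, so $\eta_t\le1$. The first coordinate stays at zero, while $e^{x_2}$ grows by at most $2$ per step. Hence $f(x^t)-f^*\ge1/(2+4t)$.

**The dependence on $\sigma$ and $\theta$ is tight up to logarithms.** Take $n=1$, $\bar a_1=1$ and $\bar a_2=0$. With probability at least $\theta/6$, we have $a_1\ge1$ and $0<a_2\le\sigma\theta$. Then $f^*=0$, $x^t\to\infty$ and $|f'(x^t)|/f(x^t)\to a_2$. It follows that

$$f(x^{t+1})/f(x^t)\to\exp\big(-a_2^2/(2a_1^2)\big),$$

so $\kappa\ge2/(\sigma\theta)^2$. We do not know the optimal power of $n$.

**The learning rate must vary.** In the same example, both rows are positive with probability at least $\frac14$. With any fixed learning rate, the step lengths then tend to zero, so $f(x^{t+1})/f(x^t)\to1$.

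## References

- Anagnostides, I. and Sandholm, T. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. NeurIPS, 2024.
- Axiotis, K. and Sviridenko, M. Gradient descent converges linearly for logistic regression on separable data. ICML, 2023.
- Bach, F. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.
- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 2006.
- Blum, A. and Dunagan, J. Smoothed analysis of the perceptron algorithm for linear programming. SODA, 2002.
- Candès, E. and Sur, P. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Annals of Statistics, 2020.
- Chardon, H., Lerasle, M., and Mourtada, J. Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint, 2024.
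- Chen, J. and Mazumdar, A. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.
- Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- Davis, D., Drusvyatskiy, D., and Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
- Dunagan, J., Spielman, D., and Teng, S.-H. Smoothed analysis of condition numbers and complexity implications for linear programming. Mathematical Programming, 2011.
- Freund, R., Grigas, P., and Mazumder, R. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727, 2018.
- Gong, X. and Li, A. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- Ji, Z. and Telgarsky, M. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
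- Ji, Z. and Telgarsky, M. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- Kale, S., Manupriya, P., Marion, P., Bach, F., and Raj, A. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
- Nacson, M. S., Lee, J., Gunasekar, S., Savarese, P., Srebro, N., and Soudry, D. Convergence of gradient descent on separable data. AISTATS, 2019.
- Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.
- Novikoff, A. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization, 2010.
- Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM, 2004.
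- Telgarsky, M. A primal-dual convergence analysis of boosting. JMLR, 2012.
- Zhang, R., Wu, J., Lin, L., and Bartlett, P. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## A Missing Proofs from Section 3

*Proof of Lemma 3.4.* Put $B=e^{2L}$ and $h=\lambda/m$, and fix $d$. When $M\le B$, we may assume that $x=u$ is a unit vector and that $|b|\le B$.

Round $u$ and $v$ to a net of the $d$-sparse unit vectors with resolution $h/(2B)$, and round $b$ to a grid of resolution $h/2$. There are $e^{O(dL)}$ rounded triples $(u',v',b')$. For each of them, define

$$X=|\{i:a_i^\top u'\le b'-h\}|,\qquad Y=|\{i:a_i^\top u'\le b'+h,\ |a_i^\top v'|\le2\lambda\}|.$$

When $M\le B$, we have $X\le|I|$, and $Y$ is at least the count that we want to bound.

Fix a rounded triple. The rows with $\Pr[a_i^\top u'\le b'+h]\le1/m$ contribute at most $1$ to $\mathbb EY$. For any other row, condition on $a_i^\top u'\le b'+h$. Then

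$$a_i^\top v'=\bar a_i^\top v'+\sigma\,(Z_1\cos\phi+Z_2\sin\phi),$$

where $\phi$ is the angle between $u'$ and $v'$. Here $Z_1$ and $Z_2$ are independent, $Z_2$ is standard Gaussian, and $Z_1$ is a standard Gaussian conditioned to lie below a threshold of at least $-\sqrt{2\log m}$.

By the usual bound on the Mills ratio, the density of $Z_1$ is at most $1+\sqrt{2\log m}$. One of $|\cos\phi|$ and $|\sin\phi|$ is at least $1/\sqrt2$, so the conditional density of $a_i^\top v'$ is at most $C\sqrt L/\sigma$. For small enough $c_1$, this gives

$$\mathbb EY\le1+Cc_1\,(\mathbb EX+mh/\sigma)\le2+\mathbb EX/16 .$$

Apply Chernoff bounds and take a union bound over all $d$ and all rounded triples. Except with probability $e^{-3L}$, we always have $Y\le2\,\mathbb EY+CdL$ and $\mathbb EX\le2X+CdL$. Then $Y\le|I|/4+CdL$, which is at most $|I|/2$ for large enough $C_1$. ∎

## B Missing Proofs from Section 4

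*Proof of Theorem 4.1.* With probability at least $1-\theta$, the property in Lemma 3.4 holds and all entries of $A$ are bounded by $M_\infty=O(\sqrt L)$.

Let $x$ be an iterate and put $g=\nabla f(x)$. The argument for (5), applied to the selected coordinate, shows that the next iteration lowers the loss by at least $\|g\|_\infty^2/(4M_\infty^2f(x))$, unless it returns a point with loss at most $\varepsilon$.

Put $d=\min\{n,T+s\}$. The loss never increases, so we are done if $f(x)\le7C_1dL$ at any time. Otherwise $x$ has at least $C_1dL$ active examples, and (7) applies to every $s$-sparse $y$.

Let $r=\|y-x\|$. Since $g$ vanishes on the support of $x$, we have $\langle g,y-x\rangle\ge-\sqrt s\,\|g\|_\infty r$. With $b=\sqrt s\,\|g\|_\infty/(\alpha\lambda f(x))$, inequality (7) gives

$$f(x)-f(y)\le\alpha f(x)\big(b\lambda r-\min\{\lambda r,\lambda^2r^2\}\big).$$

If $b\le1$, the right side is at most $b^2f(x)$. If $b>1$, the left side is trivially at most $b^2f(x)$. In both cases,

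$$\frac{\|g\|_\infty^2}{f(x)}\ge\frac{\alpha^2\lambda^2}{s}\,\big(f(x)-f(y)\big).$$

So, while $f(x)-f(y)$ is positive, each iteration multiplies it by at most $1-c\sigma^2/(sL^8)$. Its initial value is at most $m$, and the theorem follows. ∎

## C Missing Proofs from Section 5

Sections C.1 to C.4 use the assumptions of Theorem 5.1.

### C.1 Signed margins

For an integer $1\le k\le m$, let $Q_k=\{q\in[0,1/k]^m:\sum_iq_i=1\}$, and define

$$h_k(u)=\min_{q\in Q_k}\langle q,Au\rangle,\qquad \gamma_k=\max_{\|u\|=1}h_k(u).$$

Thus $h_k(u)$ is the mean of the $k$ smallest values of $a_i^\top u$, and $\gamma_1$ is the margin.

**Lemma C.1** (Margins avoid zero). *For every $t>0$,*

$$\Pr[\,|\gamma_k|\le t\,]\le C(n+k)\sqrt{nL}\;t/\sigma+Ce^{-3L}.$$

*Proof.* We may assume $t\ge e^{-6L}$, because at that value the first term is absorbed by the second.

Let $v$ be a uniformly random unit vector, independent of $A$. Put $K=2\sqrt n$ and

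$$Y=\max\{h_k(v+y):y\perp v,\ \|y\|\le K\}.$$

Suppose that $|\gamma_k|\le t$, and let $u$ attain $\gamma_k$. By homogeneity, $Y\le2Kt$. With probability at least $c$ over $v$, we have $\langle u,v\rangle\ge1/K$. In that case $u/\langle u,v\rangle$ is one of the points $v+y$ above, so $Y\ge-Kt$. Hence

$$\Pr[\,|\gamma_k|\le t\,]\le C\Pr[\,|Y|\le2Kt\,].$$

Let $A_\perp=A(I-vv^\top)$. By the minimax theorem,

$$Y=\min_{q\in Q_k}Y_q,\qquad Y_q=\langle q,Av\rangle+K\|A_\perp^\top q\|.$$

The value $Y_q$ depends on $q$ only through $A^\top q$. A vertex of $\{q'\in Q_k:A^\top q'=A^\top q\}$ has at most $n+1$ entries strictly between $0$ and $1/k$. So the minimum is attained at a $d$-sparse point, where $d=n+k+1$.

Choose a fixed $\ell_1$-net $\mathcal N$ among the $d$-sparse points of $Q_k$, with resolution $te^{-2L}/2$ and size $e^{O(dL)}$. When $M\le e^{2L}$, we have $0\le\min_{q\in\mathcal N}Y_q-Y\le Kt$.

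Conditionally on $v$ and $A_\perp$, the vector $Av$ is Gaussian with covariance $\sigma^2I$. The variables $Y_q$, $q\in\mathcal N$, are then jointly Gaussian, with standard deviations $\sigma\|q\|\ge\sigma/\sqrt d$. Nazarov's inequality gives

$$\Pr\Big[\,\big|\min_{q\in\mathcal N}Y_q\big|\le3Kt\Big]\le CKt\,d\sqrt L/\sigma .$$

Adding the probability that $M>e^{2L}$ finishes the proof. ∎

### C.2 The norm of the minimizer

**Lemma C.2** (Norm tail). *There is $R_0=O(n^{3/2}L^5/\sigma)$, with $R_0\ge\sqrt{nL}/\sigma$, such that for all $t>0$ and $r\ge R_0$,*

$$\Pr[0<\gamma_1\le t]\le R_0t+Ce^{-3L},\qquad \Pr[x^*\text{ exists and }\|x^*\|>r]\le \frac{R_0}r+CLe^{-3L}.$$

*Proof.* The first bound is Lemma C.1 with $k=1$. For the second, take $R_0\ge1/(\alpha\lambda)$, assume the property in Lemma 3.4, and suppose that $\|x^*\|>r$. By Lemma 3.5, $x^*$ has fewer than $C_1nL$ active examples. Hence $f^*\le7C_1nL$.

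Let $W=\|p(x^*)\|_1$, and let $k$ be the largest power of two that is at most $\max\{1,W\}$. By (1) and Lemma 3.3,

$$cf^*/L^3\le k\le\min\{m,\,CnL\}.$$

The vector $q=p(x^*)/W$ lies in $Q_k$ and satisfies $A^\top q=0$, so $\gamma_k\le0$. On the other hand, $z\ge-\ell(z)$ gives $h_k(x^*)\ge-f^*/k$. Therefore $|\gamma_k|\le CL^3/r$. Now sum Lemma C.1 over the $O(L)$ possible values of $k$. ∎

### C.3 Main lemma on near ties

Set $R=L^2R_0/\theta$. By Lemma 3.3, there is $\nu=O(L^3\sqrt{nL})$, with $\nu\ge1$, such that

$$\|p(x^*)\|\ge f^*/\nu \tag{8}$$

whenever $x^*$ has fewer than $C_1nL$ active examples. Put $\mu=(c_2/(\nu R))^2$, where the small constant $c_2$ is chosen below.

**Lemma C.3** (Near ties are rare). *Fix $0<r\le R$. Let $\mathcal B_r$ be the event that $x^*$ exists, $\|x^*\|\le R$, inequality (8) holds, and some $x$ satisfies*

$$\|x-x^*\|=r,\qquad f(x)\le f^*(1+\mu r^2).$$

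*Then $\Pr[\mathcal B_r]=O(\theta/L)$.*

*Proof.* Write $f_A$ for the loss of $A$, and define

$$F(A)=\min_{\|x\|\le2R}f_A(x),\qquad \Phi(A)=\log(1+F(A)).$$

Let $\tau=c_2r/(\nu R^2)$, so that $\tau R\le1$ and $\mu r^2=\tau^2R^2$. Let $A'=A+\tau G'$, where $G'$ is an independent standard Gaussian matrix. We write $\mathbb E'$ for expectation over $G'$ alone. We bound $\mathbb E[\Phi(A)-\Phi(A')]$ from both sides.

**Upper bound.** By (1), $\log\ell$ is $1$-Lipschitz. Moving every row by at most $b$ therefore changes $\Phi$ by at most $2Rb$. The matrix $A'$ has the same law as $\bar A+\sqrt{\sigma^2+\tau^2}\,G$. Writing $g_i$ for the rows of $G$, we obtain

$$\mathbb E[\Phi(A)-\Phi(A')]\le2R\,\frac{\tau^2}{2\sigma}\,\mathbb E\max_i\|g_i\|\le \frac{C\tau^2R\sqrt{nL}}\sigma. \tag{9}$$

**Lower bound for every $A$.** Fix $A$ and a point $x$ with $\|x\|\le2R$. The entries of $\tau G'x$ are Gaussian with standard deviation $\tau\|x\|\le2$. By (1) and (2),

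$$f_{A'}(x)=f_A(x)-\tau\langle G',p(x)x^\top\rangle+E(x), \tag{10}$$

where $E(x)\ge0$ and $\mathbb E'E(x)\le C_2\tau^2\|x\|^2f_A(x)$. The constant $C_2$ does not depend on $c_2$.

Let $\rho=\min\{\|x^*\|,2R\}$ if $x^*$ exists, and $\rho=2R$ otherwise. The minimum defining $F(A)$ is attained at a point of norm at most $\rho$. Using that point in (10) gives

$$F(A)-\mathbb E'F(A')\ge-C_2\tau^2\rho^2F(A). \tag{11}$$

**Lower bound on $\mathcal B_r$.** Here $F(A)=f^*\ge\log2$. Let $x$ be the point in the definition of $\mathcal B_r$, so that $\|x\|\le2R$ and $f(x)\le2f^*$. Since $\nabla f(x^*)=0$, summing (3) gives

$$\|p(x)-p(x^*)\|^2\le\mu f^*r^2/2.$$

Together with (8), for small enough $c_2$, this yields

$$\|p(x)x^\top-p(x^*)x^{*\top}\|_F\ge r\|p(x^*)\|-2R\|p(x)-p(x^*)\|\ge\frac{f^*r}{2\nu}.$$

Centered jointly Gaussian variables $U,V$ satisfy $\mathbb E\min\{U,V\}=-\sqrt{\mathrm{Var}(U-V)/(2\pi)}$. We apply this to the linear terms in (10) at $x$ and at $x^*$. As $F(A')\le\min\{f_{A'}(x),f_{A'}(x^*)\}$, we get

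$$\mathbb E'F(A')\le f^*\Big(1+\mu r^2-\frac{\tau r}{6\nu}+9C_2\tau^2R^2\Big).$$

Note that $\tau r/\nu=\tau^2R^2/c_2$. Choosing $c_2$ so small that $1/(6c_2)\ge4+9C_2$, we conclude that

$$F(A)-\mathbb E'F(A')\ge3\tau^2R^2f^*\ge\tau^2R^2(1+f^*). \tag{12}$$

**Combining the bounds.** By concavity of the logarithm, $\Phi(A)-\Phi(A')\ge(F(A)-F(A'))/(1+F(A))$. Hence (11) and (12) give

$$\Phi(A)-\mathbb E'\Phi(A')\ge\tau^2R^2\,(\mathbf 1_{\mathcal B_r}-C_2Z),\qquad Z=\frac{\rho^2}{R^2}\cdot\frac{F(A)}{1+F(A)}.$$

Taking expectations and comparing with (9), we find

$$\Pr[\mathcal B_r]\le C_2\,\mathbb EZ+CR_0/R.$$

It remains to bound $\mathbb EZ$, using Lemma C.2. Non-separable instances contribute at most

$$\frac1{R^2}\Big(R_0^2+\int_{R_0}^{2R}2b\,\big(R_0/b+CLe^{-3L}\big)\,db\Big)=O\big(R_0/R+Le^{-3L}\big).$$

Instances with $0<\gamma_1\le2L/R$ contribute $O(LR_0/R+e^{-3L})$, since $Z\le4$. If $\gamma_1>2L/R$, then $Z\le4F(A)\le4me^{-4L}\le4e^{-3L}$. Each of these terms is $O(\theta/L)$. ∎

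### C.4 Proof of Theorem 5.1

It suffices to obtain failure probability $O(\theta)$, and then rescale $\theta$.

By Gaussian concentration, $M\le M_0=O(\sqrt L)$ except with probability $\theta$. Consider the radii $R,R/2,R/4,\dots$, down to the first one, $r_0$, that is at most $1/M_0$. There are $O(L)$ of them. By Lemmas 3.4, C.2 and C.3, the following all hold except with probability $O(\theta)$:

- the property in Lemma 3.4;
- the margin is at least $\theta/R_0$, or else $x^*$ exists and has norm at most $R$;
- no event $\mathcal B_r$ occurs for these radii.

This proves the first statement. If $x^*$ has at least $C_1nL$ active examples, Lemma 3.5 gives the growth required in the second and third statements. By Lemma 3.3, this is the case whenever $f^*\ge7C_1nL$.

Otherwise (8) holds. Fix a unit vector $v$, and let $\varphi(r)=f(x^*+rv)-f^*$. At each of the listed radii, $\varphi(r)>\mu f^*r^2$. Since $\varphi$ is nondecreasing, $\varphi(r)\ge\mu f^*r^2/4$ for all $r\in[r_0,R]$.

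For $r\le r_0$, we have $r|a_i^\top v|\le1$ for every $i$. The two sides of (2) then give

$$\varphi(r)\ge\tfrac13\,r^2\varphi''(0)\ge\frac2{3e}\,\frac{r^2}{r_0^2}\,\varphi(r_0)\ge\tfrac15\,\mu f^*r^2 .$$

Thus $f$ has $(R,\mu/5)$-multiplicative growth, and $1/\mu=O(\nu^2R^2)=\widetilde O(n^4/(\sigma\theta)^2)$. ∎

### C.5 Proof of Theorem 5.3

In this proof, constants may depend on $A$. We assume that the algorithm never stops.

We use the decomposition in Theorem 2.1 of Ji & Telgarsky (2018). The rows split into two sets $I_0$ and $I_1$, with losses $f_0$ and $f_1$. Let $S$ be the span of the rows in $I_0$, and let $P$ be the orthogonal projection onto $S$. Then:

- $f_0$ has a unique minimizer $\bar v$ in $S$, and $f_0(\bar v)=f^*$.
- There are $\gamma>0$ and a unit vector $\bar u\perp S$ with $a_i^\top\bar u\ge\gamma$ for all $i\in I_1$. If $I_1$ is empty, we take $\bar u=0$ and $\gamma=1$ instead.

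For $g=\nabla f(x)$, we therefore have

$$-\langle g,\bar u\rangle\ge\gamma\sum_{i\in I_1}p_i(x)\ge\frac\gamma M\,\|g-Pg\|. \tag{13}$$

It follows that $\|\nabla f_1\|$, $\|\nabla^2f_1\|$ and $\|\nabla f_0\|$ are all at most $C\|g\|$. By convexity, a small enough $\|\nabla f_0(x)\|$ forces $\|Px-\bar v\|\le1$. So there are $\zeta>0$ and $\mu_0\in(0,\beta]$ such that

$$\|g\|\le\zeta\quad\Longrightarrow\quad\nabla^2f_0(x)\succeq\mu_0P\ \text{ and }\ f(x)-f^*\le C\|g\|. \tag{14}$$

Put $\Lambda_t=\max\{1,\log(1/\Gamma_t)\}$. A long step at time $t$ has length $\Lambda_t$. By (14), it suffices to prove that $t\le C\Lambda_t$.

**Long steps.** Let $H_t$ be the total length of the long steps before time $t$. Once $j$ exceeds some constant $j_0$, the test in Algorithm 2 and (14) imply $\|Pg\|^2\le\|g\|^2/2$ at each long step. By (13), such a step increases $\langle x,\bar u\rangle$ by at least $\gamma/(2M)$ times its length. No step decreases $\langle x,\bar u\rangle$. Hence

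$$\|x^t\|\ge\frac\gamma{2M}\,(H_t-j_0\Lambda_t).$$

For an upper bound, take $y=\bar v+C\Lambda_t\bar u$ with $C$ large enough. By smoothness, for all $s\le t$,

$$f(y)-f^*\le\frac{e^{-2\Lambda_t}}{2\beta}\le\frac{\|g^s\|^2}{2\beta}\le f(x^s)-f^* .$$

Short steps satisfy (6), so up to time $t$ they do not increase $\|x-y\|$. By convexity, a long step of length $h$ increases $\|x-y\|^2$ by at most $h^2$. Thus

$$\|x^t\|\le2\|y\|+\sqrt{\Lambda_tH_t}.$$

Comparing the two bounds gives $H_t\le C\Lambda_t$ for every $t$. In particular, each long step multiplies $H_t$ by at least $1+1/C$. So the counter at time $t$ satisfies $j\le C\log(2\Lambda_t)$.

**Short steps.** Consider a run of consecutive short steps with counter $j$, ending at time $t'\le t$. Let $h$ be the length of the preceding long step, or $0$ if there is none. At the start of the run, $f-f^*\le C(1+h)$. This follows from (14) and the Lipschitz continuity of $f$, with the finitely many runs that have small $j$ absorbed into $C$.

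For a convex $\beta$-smooth function, a gradient step with learning rate at most $1/\beta$ does not increase the gradient norm. Also, each short step lowers $f$ by at least $\|g\|^2/(2\beta)$. So $\|g\|\le\zeta$ after $C(1+h)$ steps. Fix a small constant $c_3\le\min\{1,\zeta\}$. By (14), we have $\|g\|\le c_3/j$ after $Cj^2$ further steps.

Every remaining step of the run is short because the curvature test failed. At such a step,

$$\|g\|^2/j<\beta\|Pg\|^2+C\|g\|^3,$$

so for small enough $c_3$,

$$\|g\|\le\sqrt{2\beta j}\,\|Pg\|. \tag{15}$$

The next gradient is $g^+=(I-\bar H/\beta)g$, where $\bar H$ is the average Hessian along the step. The gradient norm is at most $\|g\|$ along the whole step. By (14), the bound on $\nabla^2f_1$, and (15),

$$\|Pg^+\|\le\Big(1-\frac{\mu_0}\beta\Big)\|Pg\|+C\|g\|^2\le\Big(1-\frac{\mu_0}{2\beta}\Big)\|Pg\|,$$

again for small enough $c_3$. Combining this with (15), the gradient norm at the $k$-th remaining step is at most $Ce^{-k/C}$. It is also at least $e^{-\Lambda_{t'}}$, so $k\le C\Lambda_{t'}$.

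The run thus has length at most $C(h+j^2+\Lambda_{t'})$. For every run except the last, $\Lambda_{t'}$ is the length of the next long step. Summing over the runs before time $t$, we obtain

$$t\le C\big(H_t+\Lambda_t+\log^3(2\Lambda_t)\big)\le C\Lambda_t .$$

This completes the proof. ∎
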